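# The Largest Invariant Ball and a Square-Root Radius of Convergence for the Gauss–Newton–Secant Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We strengthen the local convergence theorem of Argyros, Shakhno, Iakymchuk, Yarmola and Argyros for the Gauss–Newton–Secant method. The center Lipschitz conditions alone are shown to give convergence under the residual condition $h<1$, with a radius that does not depend on the condition number. For classical Lipschitz constants and overdetermined problems in at least two variables, the ball obtained is the largest invariant ball that can be guaranteed without a bound on the norm of the Jacobian. Its radius is of order $1-h$. We then go beyond invariant balls. Suppose that the divided difference is symmetric and nonconstant, and that the center and radius constants coincide. If the hypotheses hold on the doubled ball, the method converges from a ball of radius of order $\sqrt{1-h}$. For fixed Lipschitz constants this order is optimal.

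**Keywords:** nonlinear least squares problem; differential-difference method; divided differences; center Lipschitz condition; radius of convergence; residual

**MSC:** 65J15

## 1. Introduction

Data fitting and overdetermined systems lead to the minimization of a sum of squares, for which the Gauss–Newton method is the standard tool [3]. When one term of the residual has no usable derivative, its Jacobian can be replaced by a divided difference.

Consider the problem

$$\min_{x\in\mathbb R^p}\tfrac12\|H(x)\|^2,\qquad H=F+G:\mathbb R^p\to\mathbb R^m,\quad m\ge p, \tag{1}$$

with $F$ continuously differentiable and $G$ continuous. The Gauss–Newton–Secant method [1,2] is

$$x_{n+1}=x_n-(A_n^\top A_n)^{-1}A_n^\top H(x_n),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}). \tag{2}$$

Here the matrices $G(x,y)$ form a divided difference, that is, $G(x,y)(x-y)=G(x)-G(y)$. For $G=0$ this is the Gauss–Newton method, and for $m=p$ it is the Newton–Secant method [4].

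The closest earlier result is Theorem 1 of [1], which refines [2]. It assumes two center conditions and two restricted conditions, all with averages in the sense of Wang [5]. Its radius decreases as a bound $\alpha$ on the norm of the Jacobian grows. The radius is also of order $1-h$, where $h$ is the normalized residual defined in (11) below.

More is known for $G=0$. Center conditions alone were used for Newton's method in [6] and for Gauss–Newton methods in [7,8]. Restricted domains were used in [9]. Radii independent of $\alpha$ were derived in [10,11] from Wedin's perturbation bound [12]. The theorem in [11] requires $\sqrt2h<1$, and its example of optimality has zero residual.

This paper contains two improvements of [1].

- **The largest invariant ball.** Theorem 1 makes the restricted conditions optional, removes $\alpha$, and sharpens the radius and the error estimate. Theorem 2 shows that this is the optimal $\alpha$-independent radius of an invariant ball, for classical constants and $m>p\ge2$.
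- **Convergence beyond that ball.** Theorem 3 uses the fact that two consecutive divided differences share a node. It raises the order of the radius from $1-h$ to $\sqrt{1-h}$. It needs a symmetric divided difference, constants $L_0=L$ and $M_0=M>0$, and hypotheses on the doubled ball. Theorem 4 shows that the order is optimal for fixed $L$ and $M$.

Section 2 contains the convergence analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Local Convergence Analysis

We begin with two lemmas on matrices. Norms are Euclidean and spectral, and $A^\dagger=(A^\top A)^{-1}A^\top$. Fix $B>0$ and $\eta\ge0$, and put $\sigma=B^{-1/2}$. For $0\le\delta<\sigma$ and $\Lambda\ge0$ define

$$\Phi(\delta,\Lambda)=\frac1{\sigma^2-\delta^2}\max_{0\le\varphi\le\pi/2}\big\{\Lambda|\sigma+\delta e^{i\varphi}|+\eta\delta\sin\varphi\big\}. \tag{3}$$

This function is continuous and nondecreasing in both arguments. It satisfies

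$$\frac{\sigma\Lambda+\eta\delta}{\sigma^2-\delta^2}\le\Phi(\delta,\Lambda)\le\frac{(\sigma+\delta)\Lambda+\eta\delta}{\sigma^2-\delta^2}, \tag{4}$$

with equality on the right if $\eta=0$. A convex function attains its maximum over a disc on the boundary. Hence $\Phi$ is also the maximum of $\Lambda|w|+\eta\operatorname{Im}w$ over the complex disc $|(\sigma^2-\delta^2)w-\sigma|\le\delta$, which can be written as

$$(\sigma^2-\delta^2)|w|^2-2\sigma\operatorname{Re}w+1\le0. \tag{5}$$

**Lemma 1.** *Let $\|A_*y\|\ge\sigma\|y\|$ for all $y$, and let $\|A-A_*\|\le\delta<\sigma$. Let $A_*^\top b=0$, $\|b\|\le\eta$ and $\|f\|\le\Lambda$. Then $A$ has full column rank and $\|A^\dagger(f-b)\|\le\Phi(\delta,\Lambda)$.*

**Proof.** The rank is full because $\|Ay\|\ge(\sigma-\delta)\|y\|$. For a unit vector $u$ put

$$y=(A^\top A)^{-1}u,\qquad v=Ay,\qquad t=\|A_*y\|/\sigma .$$

Then $0<\|v\|^2=u^\top y\le\|y\|\le t$. Write $v=v_1+v_2$, with $v_1$ in the range of $A_*$ and $v_2$ orthogonal to that range. Squaring $\|v-A_*y\|\le\delta t$ gives

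$$\|v\|^2-2\sigma t\|v_1\|+(\sigma^2-\delta^2)t^2\le0 .$$

Thus $w=t(\|v_1\|+i\|v_2\|)/\|v\|^2$ satisfies (5). Since $t/\|v\|^2\ge1$,

$$u^\top A^\dagger(f-b)=v^\top(f-b)\le\Lambda\|v\|+\eta\|v_2\|\le\Lambda|w|+\eta\operatorname{Im}w\le\Phi(\delta,\Lambda).\qquad\square$$

**Lemma 2.** *Let $0<\delta<\sigma$, $\Lambda\ge0$ and $\varepsilon>0$. There are $A_*,U\in\mathbb R^{3\times2}$ and $b\in\mathbb R^3$ such that $A_*$ has smallest singular value $\sigma$, $U^\top U=I$, $A_*^\top b=0$, $\|b\|=\eta$, and*

$$\|(A_*+\delta U)^\dagger(\Lambda Ue_1-b)\|>\Phi(\delta,\Lambda)-\varepsilon .$$

*If $\eta=0$, one can also have $\|A_*\|=\sigma$.*

**Proof.** Let $w$ be a maximizer on the boundary of (5). Then $a=1/\bar w$ has the form $\sigma+\delta e^{i\phi}$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $\alpha\ge\sigma$ put

$$A_*\xi=(\sigma\xi_1,\alpha\xi_2),\qquad U\xi=\big(e^{i\phi}(\xi_1+i\xi_2),0\big),\qquad b=(-i\eta,0).$$

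Choose a unit vector $e$ with $Ue=(a/|a|,0)$.

The columns of $A_*+\delta U$ are $(a,0)$ and $(i\delta e^{i\phi},\alpha)$. Dividing the second column by $\alpha$ does not change the first coordinate of a least squares solution, and the divided column tends to $(0,1)$ as $\alpha\to\infty$. So the first coordinate of $(A_*+\delta U)^\dagger(\Lambda Ue-b)$ tends to

$$\operatorname{Re}\frac{\Lambda a/|a|+i\eta}{a}=\Lambda|w|+\eta\operatorname{Im}w=\Phi(\delta,\Lambda).$$

If $\eta=0$, take $\phi=\pi$. The columns are then orthogonal, and this value is attained for every $\alpha\ge\sigma$. Finally, a rotation of $\mathbb R^2$ turns $e$ into $e_1$. $\square$

Let $D$ be an open convex set containing $x^*$. Write $\rho(x)=\|x-x^*\|$ and $\Omega(x^*,r)=\{x:\rho(x)<r\}$. Let $L_0,M_0,L$ be nonnegative nondecreasing functions on $[0,\infty)$, continuous at $0$, with $L_0(0)+M_0(0)>0$. Let $M\ge0$ be a constant. Put

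$$\omega(t)=\int_0^tL_0(u)\,du,\qquad \mu(t)=\int_0^tM_0(u)\,du .$$

**Definition 1.** *The center conditions hold on $D$ if, for all $x,y\in D$,*

$$\|F'(x)-F'(x^*)\|\le\omega(\rho(x)),\qquad \|G(x,y)-G(x^*,x^*)\|\le\mu(\rho(x)+\rho(y)). \tag{6}$$

**Definition 2.** *The radius conditions hold on $D$ if, for all $x,y\in D$ and $0\le\tau\le1$,*

$$\|F'(x)-F'(x^*+\tau(x-x^*))\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du,\qquad \|G(x,y)-G(x,x^*)\|\le M\rho(y). \tag{7}$$

*We allow $L\equiv\infty$ and $M=\infty$, meaning that the corresponding condition is not imposed.*

**Remark 1.** The conditions (6) and the first condition in (7) are those of [1]. In place of the second condition in (7), that paper assumes

$$\|G(x,y)-G(x',y')\|\le\int_0^{\|x-x'\|+\|y-y'\|}\widetilde M(u)\,du . \tag{8}$$

Subdividing the segment $[x^*,y]$ shows that (8) implies our condition with $M=\widetilde M(0+)$. Condition (8) also forces $G$ to have a Lipschitz derivative, whereas (6) allows kinks through $x^*$ (Example 1).

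For $s,t\ge0$ write $s_\wedge=\min\{s,t\}$ and define

$$\delta(s,t)=\omega(s)+\mu(s+t), \tag{9}$$

$$\Lambda(s,t)=\int_0^s\min\Big\{\int_u^sL,\ \omega(s)+\omega(u)\Big\}du+\min\big\{Mst,\ s_\wedge\big(\mu(s+t)+\mu(s_\wedge)\big)\big\}. \tag{10}$$

An entry containing an infinite $L$ or $M$ is omitted from its minimum. Finally, put

$$h=B\eta\big(L_0(0)+2M_0(0)\big),\qquad q(r)=\frac{\Phi(\delta(r,r),\Lambda(r,r))}{r}, \tag{11}$$

$$r_*=\sup\{r>0:\ \delta(r,r)<\sigma,\ q(r)<1\}.$$

**Theorem 1.** *Let $x^*$ be a solution of (1), or any stationary point. Put $A_*=F'(x^*)+G(x^*,x^*)$. Suppose that $A_*^\top A_*$ is invertible and that*

$$\|(A_*^\top A_*)^{-1}\|\le B,\qquad \|H(x^*)\|\le\eta,\qquad h<1 .$$

*Suppose also that (6) and (7) hold on $D$, where $L=M=\infty$ is permitted.*

*Then $r_*>0$. If $r\le r_*$ and $\Omega(x^*,r)\subseteq D$, then for all $x_0,x_{-1}\in\Omega(x^*,r)$ the sequence (2) is well defined, stays in $\Omega(x^*,r)$ and converges to $x^*$. With $\rho_n=\rho(x_n)$,*

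$$\rho_{n+1}\le\Phi\big(\delta(\rho_n,\rho_{n-1}),\Lambda(\rho_n,\rho_{n-1})\big),\qquad n\ge0. \tag{12}$$

**Proof.** The functions (9) and (10) are nondecreasing in both variables. The quotient $\delta(r,r)/r$ is nondecreasing by convexity of $\omega$ and $\mu$. Next,

$$\frac{\Lambda(r,r)}r=\int_0^1\min\Big\{r\int_\tau^1L(r\xi)\,d\xi,\ \omega(r)+\omega(\tau r)\Big\}d\tau+\min\{Mr,\ \mu(2r)+\mu(r)\}$$

is nondecreasing and at most $2\delta(r,r)$. By (3), $q$ is therefore nondecreasing and $q(0+)=h$. Hence $r_*>0$, and $q<1$ on $(0,r_*)$.

Put $b=H(x^*)$. By (6), $H$ is differentiable at $x^*$ with derivative $A_*$, so $A_*^\top b=0$.

Suppose that $x=x_n$ and $y=x_{n-1}$ lie in $\Omega(x^*,r)$. Then $\|A_n-A_*\|\le\delta(\rho_n,\rho_{n-1})<\sigma$, so the step is defined and

$$x_{n+1}-x^*=A_n^\dagger(f_n-b),\qquad f_n=A_n(x-x^*)-H(x)+b. \tag{13}$$

The part of $f_n$ that comes from $F$ is

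$$\int_0^1\big[F'(x)-F'(x^*+\tau(x-x^*))\big](x-x^*)\,d\tau .$$

Bounding the integrand by either (7) or (6) gives the first term of (10).

By the definition of a divided difference, the part that comes from $G$ has two representations:

$$[G(x,y)-G(x,x^*)](x-x^*)=[G(x,y)-G(y,x^*)](y-x^*). \tag{14}$$

Applying (7) to the left side, and (6) to either side, gives the second term of (10). So $\|f_n\|\le\Lambda(\rho_n,\rho_{n-1})$, and Lemma 1 yields (12).

Choose $\bar r\in(0,r)$ with $\rho_0,\rho_{-1}\le\bar r$. By monotonicity and induction, $\rho_{n+1}\le q(\bar r)\max\{\rho_n,\rho_{n-1}\}$ for all $n$. Since $q(\bar r)<1$, the remaining assertions follow. $\square$

**Corollary 1.** *If $\eta=0$, the R-order of convergence is at least $(1+\sqrt5)/2$, even when only (6) is assumed.*

**Proof.** Since $\Lambda(s,t)\le2s\,\delta(s,t)$, estimate (12) gives $\rho_{n+1}\le C\rho_n\max\{\rho_n,\rho_{n-1}\}$ for some $C$. So $\rho_n$ is eventually nonincreasing, and from then on $C\rho_{n+1}\le(C\rho_n)(C\rho_{n-1})$. $\square$

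We now turn to the *classical case*, in which all four data are constants with $L_0\le L\le\infty$ and $M_0\le M\le\infty$. Put

$$T_0=L_0+2M_0,\qquad \ell_F=\frac{L_0(3L-L_0)}{2(L+L_0)},\qquad \ell=\ell_F+\min\{M,3M_0\},\qquad c=\frac\ell{T_0}.$$

Here $\ell_F=3L_0/2$ if $L=\infty$, and $\ell_F=0$ if $L_0=0$. The number $c$ ranges from $1/2$, when $L=L_0$ and $M=M_0$, to $3/2$, when only (6) is assumed.

**Corollary 2.** *In the classical case $r_*=\sigma\tau_*/T_0$, where $\tau_*$ is the unique root in $(0,1)$ of*

$$\max_{0\le\varphi\le\pi/2}\big\{c\tau|1+\tau e^{i\varphi}|+h\sin\varphi\big\}=1-\tau^2 . \tag{15}$$

*Moreover,*

$$\frac{1-h}{1+c}\le\tau_*\le\frac{1-h}{c},\qquad 1-h\le c\tau_*+(1+c)\tau_*^2 . \tag{16}$$

*For $\eta=0$ we have $r_*=\sigma/(T_0+\ell)$.*

**Proof.** Integration in (10) gives

$$\Lambda(s,t)=\ell_Fs^2+M_0st+\min\{(M-M_0)st,\ 2M_0s_\wedge^2\}. \tag{17}$$

Thus $\delta(r,r)=T_0r$ and $\Lambda(r,r)=\ell r^2$, and the equation $q(r)=1$ becomes (15).

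By (4), $c\tau_*+h\le1-\tau_*^2\le c\tau_*(1+\tau_*)+h$. Taking $\varphi=0$ in (15) gives $(1+c)\tau_*\le1$, with equality if $h=0$. These inequalities imply (16) and the last formula. $\square$

**Remark 2.** The proof in [1] rests on the one-step bound

$$\rho_{n+1}\le\frac{(\alpha+\delta)\Lambda'+\eta\delta}{\sigma^2-2\alpha\delta-\delta^2},\qquad \Lambda'=\int_0^{\rho_n}L(u)u\,du+\rho_n\int_0^{\rho_{n-1}}\widetilde M(u)\,du,$$

where $\delta=\delta(\rho_n,\rho_{n-1})$ and $\alpha\ge\|A_*\|\ge\sigma$. We have restored a factor $1/\rho_0$ that is missing in front of $\int L(u)u\,du$ in [1, (35)]. Corollary 3 of [1] agrees with the restored form.

Since $\Lambda\le\Lambda'$, inequality (4) shows that (12) is smaller than this bound. The residual condition of [1] implies $h<1$. So Theorem 1 implies Theorem 1 of [1], with that correction.

In the classical case put $T=L+2M$. The radius $r_{\rm old}$ of [1, (63)] is less than $2(1-h)/\big(B\alpha(4T_0+T)\big)$. Hence, by (16),

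$$\frac{r_*}{r_{\rm old}}>\frac\alpha\sigma\cdot\frac{4T_0+T}{2(T_0+\ell)} .$$

The right side is at least $\alpha/\sigma$ even if we discard (7) and use $\ell=3T_0/2$.

The next theorem shows that Theorem 1 is sharp.

**Theorem 2.** *Consider the classical case with $h<1$ and $m>p\ge2$. Call a problem admissible if it satisfies the hypotheses of Theorem 1 with $D=\mathbb R^p$ and its divided difference is symmetric.*

*(a) Let $M=M_0$ or $M\ge3M_0$. Let $s\ne t$ be positive with $\delta(s,t)<\sigma$. The supremum of $\rho_1$ over admissible problems with $\rho_0=s$ and $\rho_{-1}=t$ equals the right side of (12).*

*(b) For every $R>r_*$ there are an admissible problem and distinct $x_0,x_{-1}\in\Omega(x^*,R)$ with $\rho_1>R$. This problem can be changed outside $\Omega(x^*,R)$ so that $x^*$ is the unique solution of (1) and $x_2$ is undefined.*

*If $M=M_0$, the examples can be chosen to satisfy (8) on $\Omega(x^*,R)$. If $\eta=0$, they can be chosen with $\|A_*\|=\sigma$.*

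**Proof.** It suffices to treat $p=2$ and $m=3$. Further variables $x'$ are handled by appending the components $\sigma x'$ and, if necessary, zeros. We may assume $L<\infty$, since $\ell_F$ is continuous as $L\to\infty$. Identify $\mathbb R^2$ with $\mathbb C$, and take $x^*=0$, $x_0=s>0$ and $x_{-1}=t>0$ with $s\neq t$.

*The smooth term.* Put $\psi(u)=\max\{-L_0u,\ L_0s-L(s-u)\}$ for $0\le u\le s$, and $\psi(u)=L_0s$ for $u\ge s$. Then $|\psi(u)|\le L_0u$, and $\psi$ is $L$-Lipschitz. For an integer $k\ge1$ define

$$\mathcal F(ue^{i\vartheta})=\int_0^u\psi+\frac{iL_0u^2}{k}\sin k\vartheta .$$

This map is $C^1$. In the radial and angular frame, which is constant along each ray, its Jacobian is

$$\begin{pmatrix}\psi(u)&0\\ \frac2kL_0u\sin k\vartheta&L_0u\cos k\vartheta\end{pmatrix}.$$

So $\mathcal F$ satisfies (6) and (7) with $L_0$ and $L$ multiplied by $1+2/k$. Also $\mathcal F'(s)=L_0sI$ and $\mathcal F'(s)s-\mathcal F(s)=\ell_Fs^2$.

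*The nonsmooth term.* Put $\nu=\min\{M-M_0,2M_0\}$ and

$$\gamma(u)=M_0u-\nu\,\frac{\min\{u,s_\wedge\}^2}{u},\qquad \gamma(0)=0,\qquad \mathcal G(\zeta)=\gamma(|\zeta|)\,\zeta .$$

Then $|\gamma(u)|\le M_0u$. Almost everywhere, $|(u\gamma)'|\le2M_0u$ and $|\gamma'|\le M_0+\nu\le M$.

Let $\mathcal G(\zeta,\zeta')$ be multiplication by the complex number

$$\frac{\mathcal G(\zeta)-\mathcal G(\zeta')}{\zeta-\zeta'}=\gamma(|\zeta|)+\zeta'\,\frac{\gamma(|\zeta|)-\gamma(|\zeta'|)}{\zeta-\zeta'},$$

and by $\gamma(|\zeta|)$ if $\zeta=\zeta'$. This is a symmetric divided difference, and the right side shows that it satisfies (7).

The local Lipschitz constant of $\mathcal G$ at $\zeta$ is at most $2M_0|\zeta|$. Integration along the segment $[\zeta',\zeta]$ therefore gives (6). Also,

$$\mathcal G(s,t)=M_0(s+t),\qquad \mathcal G(s,t)s-\mathcal G(s)=M_0st+\nu s_\wedge^2 .$$

If $M=M_0$, we may instead take $\mathcal G(\zeta)=M_0\zeta^2$ and $\mathcal G(\zeta,\zeta')=M_0(\zeta+\zeta')$. This choice has the same properties and satisfies (8).

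*The problem.* Let $0<\lambda<1$, and take $k$ so large that $\lambda'=\lambda(1+2/k)\le1$. Put

$$\widetilde\Lambda=\ell_Fs^2+M_0st+\nu s_\wedge^2 .$$

Assume $\lambda\delta(s,t)<\sigma$, and take $A_*,U,b$ from Lemma 2 for the pair $(\lambda\delta(s,t),\lambda\widetilde\Lambda)$. The problem

$$F(x)=b+A_*x+\lambda U\mathcal F(x),\qquad G(x)=\lambda U\mathcal G(x)$$

is admissible. It has $A_0=A_*+\lambda\delta(s,t)U$ and $f_0=\lambda\widetilde\Lambda Ue_1$. By (13),

$$\rho_1>\Phi(\lambda\delta(s,t),\lambda\widetilde\Lambda)-\varepsilon . \tag{18}$$

In case (a), (17) gives $\widetilde\Lambda=\Lambda(s,t)$. Letting $\lambda\to1$ and $\varepsilon\to0$ proves (a), since the proof of (12) supplies the matching upper bound.

For (b), consider $\lambda\mapsto\Phi(\lambda T_0R,\lambda\ell R^2)$. This function increases continuously and strictly from $0$ to $\infty$ on $[0,\sigma/(T_0R))$. Since $R>r_*$, it equals $R$ at some $\lambda_0<1$. By (4),

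$$\sigma^2\ge\eta\lambda_0T_0+(\lambda_0T_0R)^2 .$$

Take $\lambda>\lambda_0$ and $k$ so that $\lambda'$ is close enough to $\lambda_0$ to give $\lambda'T_0R<\sigma$ and

$$\sigma^2>\eta\lambda'T_0+\tfrac14(\lambda'T_0R)^2 . \tag{19}$$

As $s,t\uparrow R$, we have $\delta(s,t)\to T_0R$ and $\widetilde\Lambda\to\ell R^2$. So (18) gives $\rho_1>R$ for suitable $s,t,\varepsilon$.

The nonlinear terms have norm at most $\lambda'T_0\rho^2/2$. By (19), there is $R'>R$ such that

$$\|H(x)\|\ge\sqrt{\eta^2+\sigma^2\rho^2}-\tfrac12\lambda'T_0\rho^2>\eta\qquad\text{for }0<\rho=\rho(x)\le R' .$$

Multiply the nonlinear terms by a smooth cutoff with values in $[0,1]$, equal to $1$ for $\rho\le R$ and to $0$ for $\rho\ge R'$. Then $x^*$ is the unique solution of (1). For pairs not contained in $\Omega(x^*,R)$, use any divided difference.

Finally, add to $F$ a $C^1$ function supported near $x_1$ whose derivative at $x_1$ makes $A_1=0$. Its supremum norm can be taken so small that $x^*$ remains the unique solution. $\square$

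By Theorem 2 and (16), no argument that keeps the iterates in the initial ball can give an $\alpha$-independent radius above $2\sigma(1-h)/T_0$. The worst step, however, cannot be repeated indefinitely. The next theorem exploits this.

**Theorem 3.** *Let the hypotheses of Theorem 1 hold with constants $L_0=L\ge0$ and $M_0=M>0$, and let $G(x,y)=G(y,x)$. Put*

$$T=L+2M,\qquad \theta=\frac{2M}{T},\qquad h=BT\eta<1,\qquad \hat r=\frac{\sigma}{5T}\sqrt{\theta(1-h)} .$$

*If $\Omega(x^*,2\hat r)\subseteq D$, then for all $x_0,x_{-1}\in\Omega(x^*,\hat r)$ the sequence (2) is well defined, stays in $\Omega(x^*,2\hat r)$ and converges to $x^*$.*

**Proof.** Replacing $H(x)$ by $(T/\sigma^2)H(x^*+\sigma x/T)$, we may assume

$$x^*=0,\qquad \sigma=T=1,\qquad \|b\|\le h,\qquad M=\theta/2\le\tfrac12 .$$

Put $\epsilon=1-h$. If $\epsilon\ge1/50$, then $\hat r/2+3\hat r^2/2<\epsilon$. So $\hat r<r_*$ by (16), and Theorem 1 applies.

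Assume from now on that $\epsilon<1/50$. Put

$$R=2\hat r,\qquad \beta=\sqrt{h^2+4R^2},\qquad g=\frac M2\Big(\frac\beta4-R\Big).$$

Then

$$R^2=0.16\,\theta\epsilon,\qquad R<0.06,\qquad 0.98<\beta\le h+2.05R^2,\qquad g\ge\theta/22 . \tag{20}$$

Let $s_j=\rho_j$ for $j=-1,0$, and let $s_j=\|A_*x_j\|$ for $j\ge1$. Thus $\rho_j\le s_j$ for every $j$. Write $d_j=\|x_{j+1}-x_j\|$ and $E_n=A_n-A_*$.

We prove by induction that $s_j\le0.8R$. This holds for $j=-1,0$. Suppose that it holds for all $j\le N$, where $N\ge0$.

*Step 1: a rough bound.* For $0\le n\le N$ we have $\|E_n\|\le0.8R<1$, so $z=x_{n+1}$ is defined. By (13) and $A_*^\top b=0$,

$$\|A_nz\|^2=f_n^\top A_nz-b^\top E_nz . \tag{21}$$

With $t=0.8R$ we have $\|f_n\|\le t^2/2$ and $\|A_nz\|\ge(1-t)s_{n+1}$. Hence (21) gives

$$s_{N+1}\le\frac{t^2}{2(1-t)}+\frac{t}{(1-t)^2}<1.13\,t<R .$$

*Step 2: one iteration.* Fix $0\le n\le N$, and write $x=x_n$, $y=x_{n-1}$, $z=x_{n+1}$. Substituting $A_n=A_*+E_n$ in (21) gives

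$$s_{n+1}^2=-(b+2A_*z)^\top E_nz+(A_*z)^\top f_n+\big(f_n^\top E_nz-\|E_nz\|^2\big). \tag{22}$$

The last bracket is at most $\|f_n\|^2/4\le R^2s_n^2/16$. Define

$$X=\int_0^1[F'(x)-F'(\tau x)]\,d\tau,\qquad Y=\int_0^1[F'(\tau x)-F'(0)]\,d\tau,$$

$$J=G(x,y)-G(x,0),\qquad J'=G(y,x)-G(y,0),\qquad K_j=G(x_j,0)-G(0,0).$$

By (6) and (7),

$$\|X\|,\|Y\|\le\tfrac L2s_n,\qquad \|J\|\le Ms_{n-1},\qquad \|J'\|\le Ms_n,\qquad \|K_j\|\le Ms_j .$$

Put $W=X+\frac12(J+J')$. Symmetry and (14) give

$$E_n=W+Y+\tfrac12(K_n+K_{n-1}),\qquad f_n=Wz+\big(X+\tfrac12J\big)(x-z)+\tfrac12J'(y-z).$$

Insert these into (22). The vector $Wz$ is then paired with $-(b+A_*z)$, and $Yz$ with $-(b+2A_*z)$. Both of these vectors have norm at most $\beta$, because $b\perp A_*z$. Using $\|y-z\|\le d_n+d_{n-1}$ and $L+2M=1$, we obtain

$$\begin{aligned}s_{n+1}^2\le{}&\beta s_{n+1}\Big[\Big(L+\frac M2\Big)s_n+\frac M2s_{n-1}\Big]+\frac12(\kappa_{n,n+1}+\kappa_{n-1,n+1})\\&+\frac R2s_{n+1}(d_n+Md_{n-1})+\frac{R^2}{16}s_n^2,\end{aligned} \tag{23}$$

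where

$$\kappa_{j,i}=-(b+2A_*x_i)^\top K_jx_i\le\frac{M\beta}2(s_j^2+s_i^2). \tag{24}$$

*Step 3: the shared node.* The matrix $K_j$ occurs in two consecutive iterations. Let $0\le j\le N-1$, and put $v_\pm=x_{j+1}\pm x_{j+2}$. Then

$$\kappa_{j,j+1}+\kappa_{j,j+2}=-(b+A_*v_+)^\top K_jv_+-(A_*v_-)^\top K_jv_- .$$

The right side is at most

$$M\beta s_j\|A_*v_+\|+MR\|A_*v_-\|^2\le M\beta\big(s_j^2+\tfrac14\|A_*v_+\|^2\big)+MR\|A_*v_-\|^2 .$$

The parallelogram law and $\|A_*v_-\|\ge d_{j+1}$ now give

$$\kappa_{j,j+1}+\kappa_{j,j+2}\le M\beta\big(s_j^2+\tfrac12s_{j+1}^2+\tfrac12s_{j+2}^2\big)-2g\,d_{j+1}^2 . \tag{25}$$

This improves the sum of the two bounds (24) by $2g\,d_{j+1}^2$.

*Step 4: summation.* Put $S=\sum_{j=1}^{N+1}s_j^2$, and sum (23) over $0\le n\le N$. Use (25) for the paired terms, (24) for $\kappa_{-1,1}$ and $\kappa_{N,N+1}$, and $2s_is_j\le s_i^2+s_j^2$ for the remaining products. The first line of (23) then contributes at most

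$$\frac\beta2\sum_{n=0}^N\big[s_{n+1}^2+(1-M)s_n^2+Ms_{n-1}^2\big]-g\sum_{n=1}^Nd_n^2\le\beta S-\frac\beta2s_{N+1}^2+\frac{3\beta}{16}R^2-g\sum_{n=1}^Nd_n^2 .$$

Here we used $s_0^2+Ms_{-1}^2\le3R^2/8$.

In the second line of (23), the terms containing $d_{-1}$ or $d_0$ total at most $2R^3$. Reading $s_{N+2}$ as $0$, the other terms containing some $d_n$ total

$$\sum_{n=1}^N\frac R2d_n(s_{n+1}+Ms_{n+2})\le g\sum_{n=1}^Nd_n^2+\frac{R^2(1+M)^2}{16g}S .$$

The last terms of (23) total at most $R^2S/16+R^4/64$. By (20), the resulting coefficient of $S$ satisfies

$$\beta+\frac{9R^2}{64g}+\frac{R^2}{16}\le h+5.25\,\frac{R^2}{\theta}=1-0.16\,\epsilon .$$

Therefore

$$\frac\beta2s_{N+1}^2+0.16\,\epsilon S\le\frac{3\beta}{16}R^2+2R^3+\frac{R^4}{64}. \tag{26}$$

By (20), this gives $s_{N+1}^2\le(0.375+0.25)R^2<(0.8R)^2$, which completes the induction.

Inequality (26) also bounds $S$ independently of $N$. Hence $s_n\to0$. $\square$

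**Remark 3.** The radius $\hat r$ exceeds $r_*$ whenever $1-h<\theta/100$, and $\hat r/r_*\to\infty$ as $h\to1$. Once two consecutive iterates lie in $\Omega(x^*,r_*)$, estimate (12) applies again.

Symmetry is automatic for $p=1$, and it holds for the integral divided difference. A divided difference satisfying (8) can be made symmetric, with the same constant, by averaging $G(x,y)$ and $G(y,x)$.

**Theorem 4.** *Let $m>p\ge1$, and let $B,\eta,L,M$ be as in Theorem 3. There is a problem satisfying the hypotheses of Theorem 3 and (8) on $D=\mathbb R^p$, with unique solution $x^*$, for which (2) fails to converge to $x^*$ from distinct starting points in*

$$\Omega\Big(x^*,\ \frac\sigma T\sqrt{6(1-h)}\Big).$$

**Proof.** Normalize as before. It suffices to treat $p=1$ and $m=2$. Consider

$$H(x)=\Big(\tfrac12(x+\sin x\cos x),\ h-\tfrac12\sin^2x\Big).$$

Then $\|H(0)\|=h$, $\|H'(0)\|=1$, $\|H''\|\equiv1$, and

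$$H(x)^\top H'(x)=\tfrac12\cos x\,\big(x\cos x+(1-2h)\sin x\big).$$

Let $\bar x$ be the first positive zero of this expression. If $h>1/2$, then $2h-1=\bar x\cot\bar x<1-\bar x^2/3$. If $h\le1/2$, then $\bar x=\pi/2$. In both cases $\bar x<\sqrt{6(1-h)}$.

Outside $[-\bar x,\bar x]$, replace $H$ by its tangent lines at $\pm\bar x$. Then $H'$ is $1$-Lipschitz. The function $\|H\|$ is even, increasing on $[0,\bar x]$ and nondecreasing beyond $\bar x$. So $0$ is the unique solution.

Put $F=(1-\theta)H$ and $G=\theta H$, with the integral divided difference. All the hypotheses hold. For any $x_0,x_{-1}>\bar x$ we have $A_0=H'(\bar x)$. If $h\le1/2$, this matrix vanishes and the method is undefined. Otherwise $x_n=\bar x$ for every $n\ge1$. $\square$

## 3. Numerical Examples

The values below are obtained from the formulas of Section 2.

**Example 1.** Let $F(u,v)=(u,v,\eta)$ and $G(u,v)=(0,0,-|uv|)$, with $0\le\eta<1/2$. The solution is $x^*=0$. The residual is not differentiable on any neighborhood of $x^*$, so the theorem of [1] does not apply.

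For $x=(u,v)$ and $y=(u',v')$, the nonzero row of the componentwise divided difference is

$$-\Big(|v|\,\frac{|u|-|u'|}{u-u'},\ \ |u'|\,\frac{|v|-|v'|}{v-v'}\Big),$$

with $0/0$ read as $0$. Its norm is at most $\rho(x)+\rho(y)$. Thus (6) holds with $L_0=0$ and $M_0=1$, and $B=1$. Corollary 2 gives convergence with $r_*\ge(1-2\eta)/5$.

**Example 2.** Take Example 2 of [1] with the parameters $\lambda=0.4$ and $\mu=0$ of that paper. On $D=(-0.5,0.5)$ we have

$$B=0.5,\qquad \eta=0,\qquad L_0=0.6,\qquad L=1.2,\qquad M_0=M=0.4 .$$

The radius reported in [1] is $0.319$. The center conditions alone give $r_*=\sqrt2/3.5\approx0.404$. Adding (7) gives $r_*=\sqrt2/2.3\approx0.615$, so the method converges from every pair of starting points in $D$.

Table 1 compares the radii in the case most favorable to [1], namely $\alpha=\sigma$, $L=L_0$ and $M=M_0$.

**Table 1.** Normalized radii $T_0r/\sigma$.

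| | $h=0$ | $h=0.25$ | $h=0.5$ | $h=0.75$ |
|---|---|---|---|---|
| [1, Corollary 3] | 0.33 | 0.26 | 0.18 | 0.09 |
| [11], for $G=0$ only | 0.67 | 0.43 | 0.20 | none |
| Theorem 1, using (6) only | 0.40 | 0.36 | 0.27 | 0.15 |
| Theorem 1, using (6) and (7) | 0.67 | 0.60 | 0.48 | 0.30 |

Theorem 3 matters near the critical residual. For $\theta=1$ and $h=1-10^{-4}$, the normalized radius of [1] is below $4\cdot10^{-5}$, and that of Theorem 1 is below $2\cdot10^{-4}$. Theorem 3 gives $2\cdot10^{-3}$.

## 4. Conclusions

Method (2) converges under the center conditions alone, in a ball that does not depend on the condition number. For classical constants and $m>p\ge2$, this is the largest invariant ball guaranteed by $B$, $\eta$ and those constants. For symmetric divided differences with $L_0=L$ and $M_0=M>0$, the true worst-case radius lies between $\frac{\sigma}{5T}\sqrt{\theta(1-h)}$ and $\frac\sigma T\sqrt{6(1-h)}$.

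Several questions are not settled here. Optimality of $r_*$ is not proved for nonconstant averages, or under (8) when $M>M_0$. For $\eta>0$, a bound on $\|A_*\|$ may permit a larger invariant ball. The best constant in Theorem 3, and its dependence on $\theta$, also remain to be determined.
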